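\documentclass{svmult}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath}
\usepackage{amsfonts}

\newcommand{\LL}{{\rm L}}
\newcommand{\tr}{{\rm tr}\,}
\newcommand{\Id}{{\rm Id}}
\newcommand{\re}{{\rm Re}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cM}{{\mathcal M}}
\newcommand{\bbE}{{\mathbb E}}
\newcommand{\bbH}{{\mathbb H}}
\newcommand{\bbK}{{\mathbb K}}
\newcommand{\bbO}{{\mathbb O}}
\newcommand{\bbR}{{\mathbb R}}

\begin{document}

\title*{The law of the six eigenvalues of $3\times 3$ octonionic Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\abstract{The real $24\times24$ form of a generic $3\times3$ Hermitian matrix of octonions has six eigenvalues, each of multiplicity four. We compute their joint law at any fixed time for the Brownian motion started at zero. The density is elementary, and involves the logarithm of the cross-ratio of the four middle eigenvalues. We also give the law on every $F_4$-orbit with distinct Jordan eigenvalues. Both results rest on a closed formula for the law of the spectrum of the transpose of a $3\times3$ quaternionic Hermitian matrix, chosen uniformly with given distinct eigenvalues. Finally, we show that a uniformly chosen Jordan-positive $3\times3$ octonionic matrix of trace one has a positive real form with probability $65/2048$.}

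\section{Introduction}

Few random matrix models have an explicit joint law for their eigenvalues. The basic examples are the Gaussian Hermitian matrices with real, complex or quaternionic entries. Their ordered eigenvalues have a density proportional to
\begin{equation}\label{beta}
\exp\Big(-\frac12\sum_i\lambda_i^2\Big)\prod_{i<j}(\lambda_j-\lambda_i)^\beta ,
\end{equation}
with $\beta=1,2,4$ respectively. This is also the law at time $1$ of the process found by Dyson \cite{Dyson} when the entries are Brownian motions.

An $n\times n$ Hermitian matrix of octonions acts on $\bbO^n=\bbR^{8n}$ as a real symmetric matrix, called its real form. For $n=2$ there are two eigenvalues of multiplicity $8$, and in the Gaussian case they follow \eqref{beta} with $\beta=8$, see \cite[Section 1.3.5]{ForBook}. Li \cite{Li} obtained the corresponding Dyson process, using the calculus on characteristic polynomials of Bakry and Zani \cite{BakZ}, and left the case $n=3$ open.

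For $n=3$ the algebra is well understood. Ogievetski\u{\i} \cite{Ogi}, Dray and Manogue \cite{DM} and Okubo \cite{Oku} showed that there are six eigenvalues of multiplicity $4$, which are the roots of two cubic polynomials differing by a constant. Abuaf \cite{Abuaf} studied the geometry and the symmetries of the resulting sextic. On the probabilistic side, Forrester \cite{For} obtained \eqref{beta} with $n=3$ and $\beta=8$ by using another spectrum, namely the three eigenvalues of the matrix in the exceptional Jordan algebra. These are in general not eigenvalues of the real form. Random real forms of general size were considered by Nieminen \cite{Nie}. To our knowledge, the joint law of the six eigenvalues has not been computed, nor has its relation to the Jordan eigenvalues.

In this paper we ask how the two cubics are coupled, to each other and to the Jordan spectrum, and we answer with closed formulae. Let $x_1<\dots<x_6$ be the eigenvalues. The two triples of roots are $\{x_1,x_4,x_5\}$ and $\{x_2,x_3,x_6\}$, and the extreme eigenvalues are rational functions of the four middle ones. We prove that, for a standard Gaussian matrix, $(x_2,x_3,x_4,x_5)$ has the density
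\begin{equation}\label{intro}
\frac{1}{17280\,(2\pi)^{3/2}}\;\frac{\Delta_-\Delta_+}{x_6-x_1}\;D^4\,K\,\exp\Big(-\frac14\sum_{i=1}^6x_i^2\Big).
\end{equation}
Here $\Delta_\pm$ are the Vandermonde products of the two triples, $D>0$ is the constant by which the cubics differ, and
\begin{equation}\label{K}
\begin{gathered}
K=(x_3-x_2)^3(x_5-x_4)^3-6D^2(\sinh\ell-\ell),\\
\ell=\log\frac{(x_4-x_2)(x_5-x_3)}{(x_4-x_3)(x_5-x_2)} .
\end{gathered}
\end{equation}
The same function $K$ gives the law of the six eigenvalues when three distinct Jordan eigenvalues are prescribed, and hence in every $F_4$-invariant ensemble which has a density.

The method of \cite{BakZ,Li} does not apply here, because the Laplacian does not preserve the functions of the spectrum (see Section~5). Instead, we view the two cubics as the characteristic polynomials of a quaternionic matrix and of its transpose. Each of these, taken alone, carries an image of the Laplacian, and transposition is an isometry. This reduces their joint law to a computation on matrices of rank one. The principle behind the reduction is that of Bochner's theorem on ultraspherical expansions \cite{Boch}, see also Bakry and Huet \cite{BH}. The idea of composing a conditional expectation with an isometry comes from Carlen, Geronimo and Loss \cite{CGL}; see also Bakry and Zribi \cite{BZr}.

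Section 2 contains the algebraic facts that we need. Section 3 describes the diffusion operator and the reduction to rank one. Section 4 states and proves the main results: the law of the spectrum of a transpose, the law of the six eigenvalues, and the probability of positivity. Section 5 compares them with the case of dimension $2$.

\section{The octonion algebra and its $3\times3$ matrices}

We refer to \cite{Baez} for octonions and to \cite{FK} for Jordan algebras. Let $\bbK$ be $\bbH$ or $\bbO$, and let $\beta=4$ or $8$ be its real dimension. For $a\in\bbK$ we write $a=a_0+a'$, with $a_0$ real and $a'$ imaginary, and $\bar a=a_0-a'$. Left multiplication by $a$ is a real linear map $J_a$, whose transpose is $J_{\bar a}$. By alternativity,
\begin{equation}\label{cliff}
J_aJ_b+J_bJ_a=-2\langle a,b\rangle\,\Id\qquad\hbox{for imaginary }a,b.
\end{equation}

Let $\cH(\bbK)$ be the space of matrices
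\[
M=\begin{pmatrix}m_1&c&\bar b\\ \bar c&m_2&a\\ b&\bar a&m_3\end{pmatrix},\qquad m_i\in\bbR,\quad a,b,c\in\bbK,
\]
with the Euclidean norm $|M|^2=\sum_i m_i^2+2(|a|^2+|b|^2+|c|^2)$. The transpose $M^t$ is obtained by conjugating the entries. A standard Gaussian matrix is one with density proportional to $e^{-|M|^2/2}$.

\begin{definition}
The real form $\cM$ of $M$ is the real symmetric matrix with blocks $J_{M_{ij}}$. The Jordan determinant of $M$ is
\[
\det M=m_1m_2m_3-m_1|a|^2-m_2|b|^2-m_3|c|^2+2\,\re((ab)c),
\]
and its Jordan eigenvalues are the roots of
\[
P_M(X)=\det(X\Id-M)=X^3-\tau X^2+\sigma X-q .
\]
\end{definition}

Thus $\tau=\tr M$, $q=\det M$ and $|M|^2=\tau^2-2\sigma$. We use the following classical facts \cite[Chapters III, IV and VI]{FK}. The Jordan eigenvalues $\lambda_1\le\lambda_2\le\lambda_3$ are real, and over $\bbH$ they are the usual eigenvalues. The sets of matrices with given Jordan eigenvalues are the orbits of a compact group of linear isometries, which is $Sp(3)$ acting by conjugation for $\bbH$, and $F_4$ for $\bbO$. The uniform law on an orbit is the image of the Haar measure. The image of the Lebesgue measure of $\cH(\bbK)$ under $M\mapsto\lambda$ is proportional to $\Delta(\lambda)^\beta d\lambda$, where $\Delta(\lambda)=\prod_{i<j}(\lambda_j-\lambda_i)$.

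When $M$ is not scalar, define $\rho>0$ and $z=z(M)\in[-1,1]$ by
\begin{equation}\label{rhoz}
P_M(X+\tau/3)=X^3-3\rho^2X-2\rho^3z .
\end{equation}
If $z=\cos3\theta$, the Jordan eigenvalues are $\tau/3+2\rho\cos(\theta+2j\pi/3)$, $j=0,1,2$. Moreover
\[
3\rho^2=\tau^2/3-\sigma,\qquad |M|^2=\tau^2/3+6\rho^2,\qquad \Delta(\lambda)^2=108\,\rho^6(1-z^2).
\]
It follows that, for a standard Gaussian matrix, $\tau$ is centred Gaussian with variance $3$, that $3\rho^2$ has the Gamma law with parameter $1+3\beta/2$, and that $z$ has a density proportional to $(1-z^2)^{(\beta-1)/2}$. The variables $\tau$, $\rho$ and the direction of the traceless part of $M$ are independent.

We now describe the spectrum of the real form. Let $S$ be the real part of $M$, let $W$ be the Gram matrix of $(a',b',c')$, and put $V=\sqrt{\det W}$. On imaginary elements, the trilinear form $\varphi(a',b',c')=\langle a'b',c'\rangle$ is alternating, because $J_{a'}$ is antisymmetric and $a'b'+b'a'$ is real. On orthonormal triples it is bounded by $1$. Hence $|\varphi(a',b',c')|\le V$, with equality over $\bbH$. Since
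\[
\re((ab)c)=a_0b_0c_0-a_0\langle b',c'\rangle-b_0\langle c',a'\rangle-c_0\langle a',b'\rangle-\varphi(a',b',c'),
\]
we have
\begin{equation}\label{q0}
q=q_0-2\varphi(a',b',c'),
\end{equation}
where $q_0$, like $\tau$ and $\sigma$, is a function of $(S,W)$ which does not depend on $\bbK$. We set
\[
q_\pm=q_0\pm2V,\qquad D=q_+-q_-=4V,\qquad P_\pm=X^3-\tau X^2+\sigma X-q_\pm .
\]
Then $q_-\le q\le q_+$. For a quaternionic matrix $Q$, the pair $\{P_-,P_+\}$ is $\{P_Q,P_{Q^t}\}$.

The next lemma is the theorem of \cite{Ogi,DM}, in the form that we need. The role of the transpose was noticed in \cite{DM} for matrices with quaternionic entries, and the invariance under $SO(7)$ appears in \cite{Abuaf}.

\begin{lemma}\label{split}
For $M\in\cH(\bbO)$, the characteristic polynomial of $\cM$ is $(P_-P_+)^4$.
\end{lemma}

\begin{proof}
Choose orthonormal imaginary octonions $f_1,\dots,f_4$ such that $a',b',c'$ lie in the span of $f_1,f_2,f_3$. Let $Q\in\cH(\bbH)$ be obtained from $M$ by replacing $f_1,f_2,f_3$ with the quaternion units $i,j,k$. It has the same $S$ and $W$ as $M$.

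By \eqref{cliff}, $\omega=J_{f_1}J_{f_2}J_{f_3}$ is a symmetric involution of $\bbO$, which commutes with $J_{f_1},J_{f_2},J_{f_3}$ and anticommutes with $J_{f_4}$. Its two eigenspaces therefore have dimension $4$. On $\{\omega=-1\}$, the maps $J_{f_1},J_{f_2},J_{f_3}$ satisfy the relations of $i,j,k$, and so identify this space with the left module $\bbH$. On $\{\omega=1\}$, the same holds for their opposites. Thus $\cM$ is similar to the direct sum of the real forms of $Q$ and $Q^t$. Diagonalising these two matrices by $Sp(3)$, we see that their real forms have characteristic polynomials $P_Q^4$ and $P_{Q^t}^4$.
\end{proof}

Call $(\tau,\sigma,q_-,q_+)\in\bbR^4$ \emph{regular} if $q_-<q_+$ and each of $P_-$, $P_+$ has three distinct real roots. In this case, let $x_1<\dots<x_6$ be the six roots. The function $X^3-\tau X^2+\sigma X$ increases, decreases and increases again, so that $x_1,x_4,x_5$ are the roots of $P_-$ and $x_2,x_3,x_6$ those of $P_+$. We put $\Delta_-=\Delta(x_1,x_4,x_5)$, $\Delta_+=\Delta(x_2,x_3,x_6)$ and
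\[
A=(x_4-x_2)(x_5-x_3),\quad B=(x_4-x_3)(x_5-x_2),\quad r=x_4+x_5-x_2-x_3 .
\]
Since $A-B=(x_3-x_2)(x_5-x_4)$, the function \eqref{K} reads
\begin{equation}\label{KAB}
K=(A-B)^3-6D^2(\sinh\ell-\ell),\qquad \ell=\log(A/B).
\end{equation}
It is invariant under translation of the roots, and homogeneous of degree $6$ in them. We regard it as a function of the unordered pair of cubics.

\begin{lemma}\label{coord}
The map $(\tau,\sigma,q_-,q_+)\mapsto(x_2,x_3,x_4,x_5)$ is a diffeomorphism from the regular set onto the Weyl chamber $\{x_2<x_3<x_4<x_5\}$. We have
\begin{equation}\label{extreme}
x_6=x_5+\frac{(x_4-x_2)(x_4-x_3)}{r},\qquad x_1=x_6-r,\qquad D=\frac{AB}{r},
\end{equation}
\begin{equation}\label{jac}
d\tau\,d\sigma\,dq_-\,dq_+=\frac{\Delta_-\Delta_+}{r}\,dx_2\,dx_3\,dx_4\,dx_5,
\end{equation}
\begin{equation}\label{bound}
\tfrac34(A-B)^3\le K\le(A-B)^3 .
\end{equation}
\end{lemma}

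\begin{proof}
Let $x_2<\dots<x_5$ be given. The cubic $P_+=(X-x_2)(X-x_3)(X-x_6)$ must take the same value $-D$ at $x_4$ and $x_5$. This is a linear equation in $x_6$, and its unique solution gives the values of $x_6$ and $D$ in \eqref{extreme}. As $D>0$, the cubics $P_+$ and $P_-=P_++D$ form a regular pair with the given middle roots: the third root of $P_-$ is $x_6-r=x_2-(x_4-x_3)(x_5-x_3)/r<x_2$. The map is thus a bijection, smooth in both directions.

For \eqref{jac}, let the six roots vary freely, and let $(\tau_\pm,\sigma_\pm,q_\pm)$ be the elementary symmetric functions of the two triples. Put $\varepsilon=(\tau_+-\tau_-,\sigma_+-\sigma_-)$. With respect to $(x_1,\dots,x_6)$, the Jacobian of $(\tau_+,\sigma_+,q_-,q_+,\varepsilon)$ is $\pm\Delta_-\Delta_+$, and that of $(x_2,\dots,x_5,\varepsilon)$ is $\pm r$. We take the quotient on $\{\varepsilon=0\}$.

Finally, for $\ell\ge0$ we have $0\le6(\sinh\ell-\ell)\le(2\sinh(\ell/2))^3$, as one sees by comparing derivatives. Here $2\sinh(\ell/2)=(A-B)/\sqrt{AB}$ and $B<A\le r^2/4$. Therefore
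\[
0\le 6D^2(\sinh\ell-\ell)\le\frac{\sqrt{AB}}{r^2}(A-B)^3\le\frac14(A-B)^3,
\]
which is \eqref{bound}.
\end{proof}

\section{A symmetric diffusion operator on matrices}

Let $\Sigma=\{Q\in\cH(\bbH):\tau=0,\ \rho=1\}$. This is a sphere in the $14$-dimensional space of traceless matrices, and on it $z=\frac12\det Q$. The level sets of $z$ are the $Sp(3)$-orbits, and the image under $z$ of the uniform law is
\[
\mu(dz)=\frac{8}{3\pi}(1-z^2)^{3/2}dz .
\]
Let $\LL$ be the Laplace operator of $\Sigma$, normalised as on the unit sphere, and let $\Gamma(f,f)=\frac12\LL(f^2)-f\LL f$ be its carr\'e du champ.

\begin{lemma}\label{image}
For smooth $f$, we have $\LL(f(z))=9\big((1-z^2)f''(z)-5zf'(z)\big)$.
\end{lemma}

\begin{proof}
On traceless matrices, $z=F(Q)/|Q|^3$, where $F=3\sqrt6\det Q=\sqrt6\,\tr Q^3$ is Cartan's isoparametric cubic. The Euclidean Laplacian of $F$ is an $Sp(3)$-invariant linear form on traceless matrices, so it vanishes. Hence $z$ is a spherical harmonic of degree $3$, and $\LL z=-3(3+12)z=-45z$.

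The gradient of $F$ is $3\sqrt6\,(Q^2-\frac13|Q|^2\Id)$. Since $\tr Q^4=\frac12|Q|^4$ for traceless $Q$, its squared norm is $9|Q|^4$. Removing the radial part, we get $\Gamma(z,z)=9(1-z^2)$. The lemma follows from $\LL(f(z))=f''(z)\Gamma(z,z)+f'(z)\LL z$.
\end{proof}

Let $R_n$ be the orthogonal polynomials of $\mu$, normalised by $R_n(1)=1$. They are the Gegenbauer polynomials of index $2$, and by Lemma~\ref{image}, $R_n(z)$ is an eigenfunction of $\LL$ with eigenvalue $-9n(n+4)$. Gegenbauer's product formula \cite[(18.17.5)]{DLMF} states that
\[
R_n(z)R_n(w)=\frac34\int_{-1}^1R_n\Big(zw+s\sqrt{(1-z^2)(1-w^2)}\Big)(1-s^2)\,ds .
\]
Put $G(y,z,w)=1-y^2-z^2-w^2+2yzw$ and $G_+=\max(G,0)$. For $z,w\in(-1,1)$, the formula becomes
\begin{equation}\label{product}
R_n(z)R_n(w)=\frac34\int_{-1}^1R_n(y)\,\frac{G_+(y,z,w)}{(1-z^2)^{3/2}(1-w^2)^{3/2}}\,dy .
\end{equation}

The following lemma, in the spirit of \cite{Boch,CGL,BZr}, shows that the effect of transposition on every orbit is determined by its effect on a single one.

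\begin{lemma}\label{reduction}
Let $\nu$ be the law of $z(Q^t)$ when $Q$ is uniform on the orbit $\{z=1\}$ of $\Sigma$, and assume that $\nu(\{-1,1\})=0$. If $Q$ is uniform on the orbit with parameter $z\in(-1,1)$, then $y=z(Q^t)$ has the density
\begin{equation}\label{kernel}
\frac{3}{4(1-z^2)^{3/2}}\int\frac{G_+(y,z,w)}{(1-w^2)^{3/2}}\,\nu(dw).
\end{equation}
\end{lemma}

\begin{proof}
Let $h_n(z)$ be the mean of $R_n(z(Q^t))$ over the orbit with parameter $z$. It is continuous on $[-1,1]$, since the orbit is that of a diagonal matrix which depends continuously on $z$.

Transposition is an isometry of $\Sigma$, so $Q\mapsto R_n(z(Q^t))$ is an eigenfunction of $\LL$ with eigenvalue $-9n(n+4)$. By the symmetry of $\LL$, for $j\ne n$,
\[
\int h_nR_j\,d\mu=\int_\Sigma R_n(z(Q^t))\,R_j(z(Q))\,dQ=0 .
\]
Hence $h_n$ is a multiple of $R_n$, at every point of $[-1,1]$ by continuity. Evaluating at $z=1$, we find
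\[
h_n(z)=R_n(z)\int R_n(w)\,\nu(dw).
\]
By \eqref{product}, this is the integral of $R_n$ against \eqref{kernel}. We conclude because a measure on $[-1,1]$ is determined by its moments.
\end{proof}

\section{The law of the spectrum}

\subsection{A quaternionic matrix and its transpose}

We first compute $\nu$. We write $(s)_j=s(s+1)\cdots(s+j-1)$, and from now on $\Gamma$ denotes Euler's function. Note that $u\mapsto3u-4u^3$ is a decreasing bijection from $[\frac12,1]$ onto $[-1,1]$.

\begin{lemma}\label{rankone}
The measure $\nu$ is the law of $w=3u-4u^3$, where $u\in[\frac12,1]$ has the density
\[
\frac{80}{3\sqrt3}\,(4u^2-1)(1-u)\sqrt{1-u^2}.
\]
\end{lemma}

\begin{proof}
A uniform point of $\{z=1\}$ is $Q=3vv^*-\Id$, where $v$ is a uniform unit vector of $\bbH^3$. The vector $(|v_i|^2)_i$ has the Dirichlet law with parameters $(2,2,2)$. The $v_i/|v_i|$ are uniform unit quaternions, independent of it and of each other.

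The off-diagonal entries of $Q$ are $a=3v_2\bar v_3$, $b=3v_3\bar v_1$ and $c=3v_1\bar v_2$. Thus $abc=27\Pi$, where $\Pi=|v_1v_2v_3|^2$. The unit quaternions $\xi=a/|a|$ and $\eta=b/|b|$ are uniform, and $\Pi,\xi,\eta$ are independent. Since $\bar c=|c|\,\xi\eta$ and $\xi\eta-\eta\xi=2\,\xi'\times\eta'$,
\[
\re(\bar a\bar b\bar c)=27\Pi\,\langle\eta\xi,\xi\eta\rangle=27\Pi\,\big(1-2|\xi'\times\eta'|^2\big).
\]
With $w=z(Q^t)$, we obtain
\[
T:=\frac{1-w}{2}=\frac{\det Q-\det Q^t}{4}=27\,\Pi\,|\xi'\times\eta'|^2 .
\]
Now $|\xi'\times\eta'|^2$ is the product of three independent variables: $|\xi'|^2$ and $|\eta'|^2$, of law ${\rm Beta}(\frac32,\frac12)$, and the squared sine of the angle between $\xi'$ and $\eta'$, of law ${\rm Beta}(1,\frac12)$. Using $(6)_{3j}=27^j(2)_j(\frac73)_j(\frac83)_j$, we get
\begin{equation}\label{moments}
\bbE\,T^j=27^j\,\frac{(2)_j^3}{(6)_{3j}}\cdot\frac{(\frac32)_j^2}{(2)_j^2}\cdot\frac{(1)_j}{(\frac32)_j}
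=\frac{(1)_j(\frac32)_j}{(\frac73)_j(\frac83)_j}.
\end{equation}

To identify this law, write $u=\cos(\gamma/3)$ with $\gamma\in[0,\pi]$, so that $T=\cos^2(\gamma/2)$. Consider
\[
g=\sin\frac\gamma3-\frac12\sin\frac{2\gamma}3=(1-u)\sqrt{1-u^2}
\]
as a nonnegative function of $T\in[0,1]$. It vanishes at $T=1$. We integrate by parts and use Cauchy's integral \cite[(5.12.5)]{DLMF},
\[
\int_0^\pi\cos^{2n}\frac\gamma2\,\cos(s\gamma)\,d\gamma=\frac{\pi\,(2n)!}{4^n\,\Gamma(n+1+s)\Gamma(n+1-s)} .
\]
This gives
\begin{align*}
\int_0^1T^jg\,dT&=\frac1{3(j+1)}\int_0^\pi\cos^{2j+2}\frac\gamma2\,\Big(\cos\frac\gamma3-\cos\frac{2\gamma}3\Big)d\gamma\\
&=\frac{\pi\,(2j+2)!}{3(j+1)4^{j+1}}\cdot\frac{(j+\frac53)-(j+\frac43)}{\Gamma(j+\frac73)\Gamma(j+\frac83)}
=\frac{\pi\,(1)_j(\frac32)_j}{18\,\Gamma(j+\frac73)\Gamma(j+\frac83)} .
\end{align*}
Since $\Gamma(\frac73)\Gamma(\frac83)=80\pi/(81\sqrt3)$, comparison with \eqref{moments} shows that $T$ has the density $\frac{160}{9\sqrt3}\,g$. It remains to use $dT=\frac32(4u^2-1)\,du$.
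\end{proof}

For given $\tau$ and $\sigma$, let $I(\tau,\sigma)$ be the open interval of those $q$ for which $X^3-\tau X^2+\sigma X-q$ has three distinct real roots. In the coordinates \eqref{rhoz}, it corresponds to $-1<z<1$.

\begin{theorem}\label{transpose}
Let $Q$ be uniform among the matrices of $\cH(\bbH)$ with given eigenvalues $\lambda_1<\lambda_2<\lambda_3$. Then $P_{Q^t}=X^3-\tau X^2+\sigma X-\tilde q$, where $\tilde q$ has on $I(\tau,\sigma)$ the density
\[
\frac{30\,K}{\Delta(\lambda)^3}.
\]
Here $K$ is the function \eqref{K} of the pair $\{P_Q,P_{Q^t}\}$, defined for $\tilde q\ne q$.
\end{theorem}

\begin{proof}
By translation and scaling we may assume that $Q\in\Sigma$. Then $q=2z$, $\tilde q=2y$ and $\Delta(\lambda)^3=648\sqrt3\,(1-z^2)^{3/2}$. For $w=3u-4u^3$ we have $1-w^2=(1-u^2)(4u^2-1)^2$. By Lemmas~\ref{reduction} and~\ref{rankone}, the density of $y$ is therefore
\[
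\frac{20}{\sqrt3}\,\frac{Y}{(1-z^2)^{3/2}},\qquad\hbox{where}\quad Y=\int_{1/2}^1\frac{G_+(y,z,3u-4u^3)}{(1+u)(4u^2-1)^2}\,du .
\]
The density of $\tilde q$ is then $6480\,Y/\Delta(\lambda)^3$, and we have to prove that
\begin{equation}\label{goal}
216\,Y=K .
\end{equation}
Both sides are symmetric in $(y,z)$. We may thus take $z=\cos3\theta$ and $y=\cos3\phi$ with $0<\theta<\phi<\pi/3$, so that $D=2(z-y)$.

\medskip
i) \emph{The limits of integration.} Put $\psi_1=(\phi-\theta)/2$ and $\psi_2=(\phi+\theta)/2$. Then $G=(w_1-w)(w-w_2)$ with $w_i=\cos6\psi_i$. In the variable $v=2u-1\in[0,1]$, the value $w_i$ is reached at $v_i=2\cos(\frac\pi3-2\psi_i)-1$, and $0<v_1<v_2\le1$. We have
\[
v_i=4\sin\psi_i\,\sin(\tfrac\pi3-\psi_i),\qquad 3+v_i=4\sin^2(\tfrac\pi3+\psi_i).
\]
On the other hand, the four middle roots are
\[
x_2=2\cos(\tfrac{2\pi}3+\theta),\quad x_3=2\cos(\tfrac{2\pi}3-\theta),\quad x_4=2\cos(\tfrac{2\pi}3-\phi),\quad x_5=2\cos\phi ,
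\]
so that
\begin{align*}
x_4-x_2&=4\sin(\tfrac\pi3+\psi_1)\sin\psi_2, & x_5-x_3&=4\sin(\tfrac\pi3+\psi_1)\sin(\tfrac\pi3-\psi_2),\\
x_4-x_3&=4\sin(\tfrac\pi3+\psi_2)\sin\psi_1, & x_5-x_2&=4\sin(\tfrac\pi3+\psi_2)\sin(\tfrac\pi3-\psi_1).
\end{align*}
Hence
\begin{equation}\label{AB}
A=v_2(3+v_1),\qquad B=v_1(3+v_2).
\end{equation}

\medskip
ii) \emph{The integrand.} We have $1-w=\frac12v^2(3+v)$, $1+w=\frac12(1-v)(2+v)^2$ and
\begin{equation}\label{Gsplit}
G=(1-w^2)-\tfrac12(z-y)^2(1+w)-\tfrac12(z+y)^2(1-w).
\end{equation}
Consequently,
\begin{align*}
4Y&=\int_{v_1}^{v_2}\frac{4G\,dv}{v^2(2+v)^2(3+v)}\\
&=\int_{v_1}^{v_2}\Big[1-v-\frac{(z+y)^2}{(2+v)^2}-\frac{(z-y)^2}{3v^2}+\frac49(z-y)^2\Big(\frac1v-\frac1{3+v}\Big)\Big]dv .
\end{align*}
By \eqref{AB}, the last term integrates to $D^2\ell/9$.

\medskip
iii) \emph{The other terms.} Put $s=v_1+v_2$, $p=v_1v_2$ and $\delta=v_2-v_1$. Evaluating \eqref{Gsplit} at $w=\pm1$, we get
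\begin{align*}
(z-y)^2&=(1-w_1)(1-w_2)=\tfrac14\,p^2(9+3s+p),\\
(z+y)^2&=(1+w_1)(1+w_2)=\tfrac14\,(1-s+p)(4+2s+p)^2 .
\end{align*}
Since $\delta^2=s^2-4p$, it follows that
\begin{align*}
4Y-\frac{D^2\ell}{9}&=\delta\Big[1-\frac s2-\frac{(1-s+p)(4+2s+p)}4-\frac{p(9+3s+p)}{12}\Big]\\
&=\frac{\delta^3}2-\frac{\delta p(3s+2p)}6 .
\end{align*}
By \eqref{AB} again, $A-B=3\delta$, $A+B=3s+2p$ and $AB=p(9+3s+p)$. Thus $D^2=pAB$, and
\[
D^2\sinh\ell=pAB\,\frac{A^2-B^2}{2AB}=\frac32\,\delta p(3s+2p).
\]
We conclude that $4Y=\frac1{54}(A-B)^3-\frac19D^2(\sinh\ell-\ell)$. In view of \eqref{KAB}, this is \eqref{goal}.
\end{proof}

\begin{remark}
The first moment can be checked directly. By \eqref{moments}, the mean of $\nu$ is $29/56$. Hence, for $Q$ uniform on $\Sigma$, the proof of Lemma~\ref{reduction} gives $\bbE(z-y)^2=2\cdot\frac16\cdot\frac{27}{56}=\frac9{56}$. On the other hand, for a traceless standard Gaussian matrix, $(z-y)^2=54D^2/|Q|^6$ is independent of $|Q|$, while $\bbE D^2=12$ and $\bbE|Q|^6=14\cdot16\cdot18$. This gives $9/56$ again.
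\end{remark}

\subsection{The six eigenvalues}

Let $(M_t)$ be the Brownian motion of the Euclidean space $\cH(\bbO)$, with generator one half of the Laplacian. Up to a factor $2$ in time, this is the $3\times3$ version of the first model of \cite{Li}.

\begin{theorem}\label{main}
Assume that $M_0=0$, and let $t>0$. Almost surely, the real form of $M_t$ has six eigenvalues $x_1<\dots<x_6$ of multiplicity $4$, and $x_1$, $x_6$ are given by \eqref{extreme}. On the Weyl chamber, $(x_2,x_3,x_4,x_5)$ has the density
\[
\frac{1}{17280\,(2\pi)^{3/2}\,t^{27/2}}\;\frac{\Delta_-\Delta_+}{x_6-x_1}\;D^4\,K\,\exp\Big(-\frac1{4t}\sum_{i=1}^6x_i^2\Big),
\]
where $K$ is given by \eqref{K} and $D$ by \eqref{extreme}.
\end{theorem}

\begin{proof}
By scaling, it is enough to treat $t=1$.

Consider first a standard Gaussian matrix $Q$ over $\bbH$. Using the laws of $\tau$, $3\rho^2$ and $z$ recalled in Section~2, we see that $(\tau,\sigma,q)$ has the density
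\[
\frac{e^{-\tau^2/6}}{\sqrt{6\pi}}\cdot\frac{(3\rho^2)^6e^{-3\rho^2}}{6!}\cdot\frac{8(1-z^2)^{3/2}}{3\pi\cdot2\rho^3}
=\frac{\Delta(\lambda)^3\,e^{\sigma-\tau^2/2}}{720\,(2\pi)^{3/2}} .
\]
By Theorem~\ref{transpose}, $(\tau,\sigma,q,\tilde q)$ has the density $Ke^{\sigma-\tau^2/2}/(24(2\pi)^{3/2})$, which is symmetric in $(q,\tilde q)$. Ordering these two numbers, we find that $(\tau,\sigma,q_-,q_+)$ is almost surely regular, with density
\begin{equation}\label{densH}
\frac{K\,e^{\sigma-\tau^2/2}}{12\,(2\pi)^{3/2}} .
\end{equation}

Over $\bbH$ and over $\bbO$, the quadruple $(\tau,\sigma,q_-,q_+)$ is the same function of $(S,W)$. The real part $S$ has the same law in both cases, and is independent of $W$. The matrix $W$ is the Gram matrix of three independent Gaussian vectors of $\bbR^{\beta-1}$ with covariance $\frac12\Id$, so it has the Wishart density, proportional to $V^{\beta-5}e^{-\tr W}$. Since $D=4V$, the octonionic law is obtained by multiplying \eqref{densH} by $D^4$ and normalising.

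Over $\bbH$, the Gram--Schmidt process shows that $8V^2$ is a product of independent $\chi^2$ variables with $1$, $2$ and $3$ degrees of freedom. Hence $\bbE D^4=4\cdot3\cdot8\cdot15=1440$. Over $\bbO$, the quadruple is therefore almost surely regular, with density
\begin{equation}\label{densO}
\frac{D^4K\,e^{\sigma-\tau^2/2}}{17280\,(2\pi)^{3/2}} .
\end{equation}
As $\sum_i x_i^2=2(\tau^2-2\sigma)$, the theorem follows from Lemmas~\ref{split} and~\ref{coord}.
\end{proof}

The group $F_4$ preserves the Jordan eigenvalues, but not those of the real form. The next result describes exactly how it moves the latter. Since $\tau$ and $\sigma$ are constant on an orbit, it is enough to give the law of $(q_-,q_+)$.

\begin{theorem}\label{orbit}
Let $M$ be uniform among the matrices of $\cH(\bbO)$ with given Jordan eigenvalues $\lambda_1<\lambda_2<\lambda_3$, and let $q=\lambda_1\lambda_2\lambda_3$. Then $(q_-,q_+)$ has the density
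\begin{equation}\label{orbdens}
1940400\;\frac{(q_+-q)(q-q_-)(q_+-q_-)\,K}{\Delta(\lambda)^7}
\end{equation}
on the rectangle $\{(q_-,q_+)\in I(\tau,\sigma)^2:\ q_-<q<q_+\}$.
\end{theorem}

\begin{proof}
Suppose first that $M$ is standard Gaussian. The Gram--Schmidt process applied to $(a',b',c')$ gives a uniform orthonormal frame $(f_1,f_2,f_3)$ of $\bbR^7$, independent of $(S,W)$. By \eqref{q0},
\[
q=q_0-2V\zeta,\qquad \zeta=\langle f_1f_2,f_3\rangle .
\]
The product $f_1f_2$ is an imaginary unit vector orthogonal to $f_1$ and $f_2$. So $\zeta$ is distributed as a coordinate of a uniform unit vector of $\bbR^5$, and has the density $\frac34(1-\zeta^2)$. Given $(S,W)$, the density of $q$ on $(q_-,q_+)$ is then
\begin{equation}\label{condq}
6\,(q_+-q)(q-q_-)/D^3 .
\end{equation}
On the other hand, $(\tau,\sigma,q)$ has the density
\begin{equation}\label{densJ}
\frac{e^{-\tau^2/6}}{\sqrt{6\pi}}\cdot\frac{(3\rho^2)^{12}e^{-3\rho^2}}{12!}\cdot\frac{128(1-z^2)^{7/2}}{35\pi\cdot2\rho^3}
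=\frac{3\,\Delta(\lambda)^7\,e^{\sigma-\tau^2/2}}{35\cdot12!\,(2\pi)^{3/2}} .
\end{equation}
The product of \eqref{densO} and \eqref{condq}, divided by \eqref{densJ}, is \eqref{orbdens}, because $70\cdot12!/17280=1940400$.

Given its Jordan eigenvalues, a standard Gaussian matrix is uniform on its orbit. The theorem is thus proved for almost every $\lambda$. The law of $(q_-,q_+)$ on the orbit is the image of the Haar measure of $F_4$ under a map which is jointly continuous in the group element and in $\lambda$, so it is weakly continuous in $\lambda$. The measure \eqref{orbdens} is also weakly continuous on $\{\lambda_1<\lambda_2<\lambda_3\}$, by \eqref{bound} and dominated convergence. Hence the two agree for every such $\lambda$.
\end{proof}

\begin{remark}
By \eqref{bound}, the density \eqref{orbdens} is positive on the rectangle. Since the orbit is compact, its image under $(q_-,q_+)$ is the whole closed rectangle. Thus, when the Jordan eigenvalues are distinct, the only constraints on $P_-$ and $P_+$ are that they have real roots and that $q_-\le q\le q_+$.
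\end{remark}

\begin{remark}
Suppose that the law of $M_0$ is $F_4$-invariant, and let $g$ be an independent Haar element of $F_4$. The process $(gM_s)_{s\ge0}$ has the law of $(M_s)_{s\ge0}$, and the same Jordan eigenvalues $(\lambda(s))_{s\ge0}$. Therefore, for $t>0$, formula \eqref{orbdens} with $\lambda=\lambda(t)$ gives the conditional law of the six eigenvalues at time $t$, given the whole path of the Jordan eigenvalues.
\end{remark}

\subsection{Positivity}

Since $q_-\le q$, the smallest root of $P_-$ is at most $\lambda_1$. A matrix with a positive real form thus has positive Jordan eigenvalues. The converse is false, and the reduction to $(S,W)$ allows us to say how often it holds.

\begin{proposition}\label{positive}
Let $M$ be distributed according to the normalised Lebesgue measure on the set of matrices of $\cH(\bbK)$ with trace $1$ and positive Jordan eigenvalues. If $\bbK=\bbO$, the real form of $M$ is positive definite with probability $65/2048$. If $\bbK=\bbH$, the transpose of $M$ is positive definite with probability $29/64$.
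\end{proposition}

\begin{proof}
Let $\Omega$ be the cone where the Jordan eigenvalues are positive, and $\Omega'\subset\Omega$ the cone where all the roots of $P_-P_+$ are positive. In both cases, by homogeneity, the probability is $\int_{\Omega'}e^{-\tau}dM\big/\int_\Omega e^{-\tau}dM$. We take for $dM$ the Lebesgue measure in the variables $m_i,a,b,c$. The Gamma integral of a symmetric cone \cite[Theorem VII.1.1]{FK} then reads
\begin{equation}\label{gindikin}
\int_\Omega e^{-\tau}(\det M)^{\alpha-1-\beta}dM=\pi^{3\beta/2}\,\Gamma(\alpha)\Gamma(\alpha-\tfrac\beta2)\Gamma(\alpha-\beta),\qquad\alpha>\beta .
\end{equation}
It also holds for real symmetric matrices, with $\beta=1$. The denominator is the case $\alpha=\beta+1$.

By Lemma~\ref{split}, $M\in\Omega'$ if and only if $M$, seen as an octonionic matrix, has a positive definite real form. In this case $S$ is positive definite, and we may write $M=S^{1/2}(\Id+N)S^{1/2}$, where $N$ has imaginary entries. The real forms of $M$ and $\Id+N$ are congruent. For fixed $S$, this change of variables has Jacobian $(\det S)^{\beta-1}$, one factor for each of the $\beta-1$ real antisymmetric components of $N$.

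From now on, $W$ and $V$ refer to $N$, and $e_1,e_2,V^2$ are the elementary symmetric functions of the eigenvalues of $W$. The cubics of $N$ are $X^3-e_1X\mp2V$. For $V>0$, their smallest root is the unique negative root of $X^3-e_1X+2V$, and it exceeds $-1$ exactly when $e_1+2V<1$. Integrating in $S$ by \eqref{gindikin}, we find that the probability is
\begin{equation}\label{prob}
\frac{\Gamma(\beta+\frac12)\Gamma(\beta)}{\Gamma(\frac\beta2+1)}\cdot\frac{{\rm vol}\{N:\ e_1+2V<1\}}{\pi^{3(\beta-1)/2}},
\end{equation}
where we note that $\pi^{3(\beta-1)/2}=\int e^{-e_1}dN$.

Up to constants, the image of $dN$ is $V^{\beta-5}dW$, whose image is in turn $V^{\beta-4}de_1\,de_2\,dV$. The range of $e_2$ is determined by the condition that the equation
\[
e_2=H(X):=e_1X-X^2+V^2/X
\]
has three positive solutions. This requires $e_1>3V^{2/3}$. Then $H$ has two positive critical points $s_1<V^{2/3}<s_2$, and $e_2$ ranges over the interval $(H(s_1),H(s_2))$. At a critical point $s$, with $t=V/s$, we have
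\[
e_1=2s+t^2,\qquad V=st,\qquad H(s)=s^2+2st^2,\qquad \frac{\partial(e_1,V)}{\partial(s,t)}=2(s-t^2).
\]
The regions $s<t^2$ and $s>t^2$ of the positive quadrant correspond to $s_1$ and $s_2$, and each of them is mapped bijectively onto $\{e_1>3V^{2/3},\ V>0\}$. The sign of the Jacobian accounts for the difference $H(s_2)-H(s_1)$. Therefore, for the two functions $f$ that we need,
\[
\int f(e_1,V)\,dN=C_\beta\int_0^\infty\!\!\int_0^\infty f(2s+t^2,st)\,h(s,t)\,ds\,dt,
\]
where $C_\beta$ does not depend on $f$ and $h=(st)^{\beta-4}(s^3+s^2t^2-2st^4)$.

Since $1-e_1-2V=(1+t)(1-2s-t)$, the second factor in \eqref{prob} is $Z_1/Z_2$, where
\[
Z_1=\iint_{2s+t<1}h\,ds\,dt,\qquad Z_2=\iint e^{-2s-t^2}h\,ds\,dt,
\]
both integrals being taken in the positive quadrant. A monomial $s^it^j$ contributes $2^{-i-1}i!\,j!/(i+j+2)!$ to $Z_1$ and $2^{-i-2}\,i!\,\Gamma(\frac{j+1}2)$ to $Z_2$. This yields
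\[
(Z_1,Z_2)=\Big(\frac{8775}{15!},\frac{45\sqrt\pi}{128}\Big)\ \hbox{ for }\beta=8,\qquad
(Z_1,Z_2)=\Big(\frac{29}{4\cdot7!},\frac{\sqrt\pi}{16}\Big)\ \hbox{ for }\beta=4 .
\]
With $\Gamma(\beta)\Gamma(\beta+\frac12)=2^{1-2\beta}\sqrt\pi\,(2\beta-1)!$, formula \eqref{prob} gives $65/2048$ and $29/64$.
\end{proof}

\begin{remark}
By a theorem of Lovas and Andai \cite{LA}, $29/64$ is also the probability that a uniform real $4\times4$ density matrix has a positive partial transpose. We do not know a reason for this coincidence.
\end{remark}

\section{Some remarks}

In dimension $2$, the law of the spectrum is found in \cite{Li} as the reversible measure of the image of the Laplacian. In dimension $3$ there is no such image. Indeed, $D^2=16\det W$ is a function of the spectrum of $\cM$, and its Laplacian is a positive multiple of the sum of the principal $2\times2$ minors of $W$. This sum is $1$ for the matrix with $m_1=m_2=m_3=0$, $a=i$, $b=j$, $c=0$, and it is $0$ for ${\rm diag}(-\sqrt2,0,\sqrt2)$, although the two real forms have the same spectrum. Theorem~\ref{main} shows that the law at a fixed time is nevertheless explicit.

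By \eqref{bound}, the density \eqref{intro} vanishes exactly to order $4$ at a generic point of each of the three walls of the Weyl chamber. At the walls $x_2=x_3$ and $x_4=x_5$, this is the quaternionic repulsion between two roots of one cubic. At the wall $x_3=x_4$, where the gaps $x_2-x_1$ and $x_6-x_5$ close as well, the exponent is $7-3$, the difference between the numbers of imaginary units of $\bbO$ and $\bbH$. The two exponents can be separated. Replace the seven imaginary units by $d\ge4$ anticommuting antisymmetric orthogonal matrices of size $2m$. The proofs of Lemma~\ref{split} and Theorem~\ref{main} then give six eigenvalues of multiplicity $m$, with the same density up to normalisation, except that $D^4$ becomes $D^{d-3}$.

Our method is specific to $3\times3$ matrices in two ways. There are only three off-diagonal entries, so that their imaginary parts can be carried into $\bbH$. Moreover the orbits in $\Sigma$ depend on a single parameter, so that the Laplacian alone separates the invariant eigenfunctions. Both properties fail for $n\ge4$, and we obtain no formula for the law of the spectrum in that case.

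\begin{thebibliography}{99}

\bibitem{Abuaf} R.~Abuaf, \emph{On the twisted octonionic eigenvalue problem and some sextics hypersurfaces related to the Cartan cubic}, arXiv:2105.02982.

\bibitem{Baez} J.~Baez, \emph{The octonions}, Bull. Amer. Math. Soc. \textbf{39} (2002), 145--205.

\bibitem{BH} D.~Bakry and N.~Huet, \emph{The hypergroup property and representation of Markov kernels}, arXiv:math/0601605.

\bibitem{BakZ} D.~Bakry and M.~Zani, \emph{Dyson processes associated with associative algebras: the Clifford case}, Geometric Aspects of Functional Analysis, Lecture Notes in Math. 2116, Springer, 2014, 1--37.

\bibitem{BZr} D.~Bakry and O.~Zribi, \emph{Hypergroup properties for the deltoid model}, arXiv:1503.07120.

\bibitem{Boch} S.~Bochner, \emph{Positive zonal functions on spheres}, Proc. Nat. Acad. Sci. USA \textbf{40} (1954), 1141--1147.

\bibitem{CGL} E.~A. Carlen, J.~S. Geronimo and M.~Loss, \emph{On the Markov sequence problem for Jacobi polynomials}, arXiv:0805.1046.

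\bibitem{DM} T.~Dray and C.~A. Manogue, \emph{The octonionic eigenvalue problem}, Adv. Appl. Clifford Algebras \textbf{8} (1998), 341--364.

\bibitem{Dyson} F.~J. Dyson, \emph{A Brownian-motion model for the eigenvalues of a random matrix}, J. Math. Phys. \textbf{3} (1962), 1191--1198.

\bibitem{FK} J.~Faraut and A.~Kor\'anyi, \emph{Analysis on symmetric cones}, Oxford University Press, 1994.

\bibitem{ForBook} P.~J. Forrester, \emph{Log-gases and random matrices}, Princeton University Press, 2010.

\bibitem{For} P.~J. Forrester, \emph{Octonions in random matrix theory}, Proc. Roy. Soc. A \textbf{473} (2017), arXiv:1610.08081.

\bibitem{Li} S.~Li, \emph{Dyson processes on the octonion algebra}, arXiv:1504.00403.

\bibitem{LA} A.~Lovas and A.~Andai, \emph{Invariance of separability probability over reduced states in $4\times4$ bipartite systems}, J. Phys. A \textbf{50} (2017), 295303.

\bibitem{Nie} J.~M. Nieminen, \emph{$n\times n$ random matrix theory with matrix representations of octonions}, Acta Phys. Polon. B \textbf{47} (2016), 1113--1126.

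\bibitem{Ogi} O.~V. Ogievetski\u{\i}, \emph{A characteristic equation for $3\times3$ matrices over the octonions}, Uspekhi Mat. Nauk \textbf{36} (1981), 197--198.

\bibitem{Oku} S.~Okubo, \emph{Eigenvalue problem for symmetric $3\times3$ octonionic matrix}, Adv. Appl. Clifford Algebras \textbf{9} (1999), 131--176.

\bibitem{DLMF} F.~W.~J. Olver et al. (eds.), \emph{NIST handbook of mathematical functions}, Cambridge University Press, 2010.

\end{thebibliography}

\end{document}
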